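\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mtc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ind}{\mathbf{1}}
\DeclareMathOperator{\den}{den}

\begin{document}

\title{The L-Shaped Method with Residue-Specific Cuts for Mixed-Integer Stochastic Programs with Decision-Dependent Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The L-shaped method of Pantuso and Hewitt solves two-stage programs with decision-dependent uncertainty and mixed-integer recourse when the first stage is binary. We obtain exact finite convergence for general, possibly unbounded, mixed-integer first stages. Each cut is linear and specific to a distribution and a residue class, and its slope is found by linear programming alone. With $n_1$ integer first stage variables and $|\mtc{D}|$ distributions, the method can be run so that it generates at most $|\mtc{D}|(2M)^{n_1}$ cuts, where $M$ depends only on the recourse matrices. The bound is independent of the number of scenarios, the variable ranges, the costs, the right-hand sides and the integer technology matrices. In the worst case it is optimal up to the factor $2^{n_1}$ among lists of trial points chosen from the linear relaxation.
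\end{abstract}

\section{Introduction}\label{sec:intro}

Pantuso and Hewitt \cite{PH} study the two-stage stochastic program
\begin{subequations}\label{eq:sp}
\begin{equation}
\min_{x\in\mtc{X}}\ f(x):=c^\top x+\sum_{d\in\mtc{D}}\Ind_d(x)\,Q_d(x),
\qquad Q_d(x)=\sum_{s\in\mtc{S}_d}\pi_{sd}\,Q(x,\xi_{sd}).
\end{equation}
Here the finitely many sets $\mtc{X}_d$, $d\in\mtc{D}$, partition $\mtc{X}\subseteq\R^{n_1}$, and $\Ind_d$ is the indicator of $\mtc{X}_d$. A decision in $\mtc{X}_d$ selects a distribution with finitely many scenarios $\xi_{sd}=(q_{sd},W_{sd},T_{sd},h_{sd})$ of probabilities $\pi_{sd}>0$. The recourse cost is
\begin{equation}
Q(x,\xi_{sd})=\min\big\{q_{sd}^\top y \;\big|\; W_{sd}y=h_{sd}-T_{sd}x,\ y\in\R^{n_2}_+,\ y_j\in\Z\ \ \forall j\in I_{sd}\big\}.
\end{equation}
\end{subequations}
We set $Q_d(x)=\infty$ if some scenario of distribution $d$ is infeasible at $x$. Distributions that are not selected contribute nothing to $f$.

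The main theorem of \cite{PH} states that an L-shaped method with distribution-specific cuts solves \eqref{eq:sp} in finitely many iterations. It holds for continuous recourse \cite[Theorem 8]{PH}, and for mixed-integer recourse if $\mtc{X}=\{0,1\}^{n_1}$ \cite[Section 3.2]{PH}. In the second case the proof charges one cut to each first stage solution. Binary expansion extends this argument to $x\in\{0,\dots,R\}^{n_1}$, with a bound of $(R+1)^{n_1}$ cuts. It gives nothing for unbounded or continuous variables. Removing the binary assumption is the first open problem listed in \cite{PH}.

In this paper we remove that assumption and bound the number of cuts without reference to $R$. We split each $\mtc{X}_d$ into residue classes modulo an integer $M$ determined by the recourse matrices. On a class, a suitably central solution of the \emph{linear programming} dual gives the slope of an exact supporting hyperplane of the \emph{mixed-integer} recourse function. This has the following consequences.
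\begin{enumerate}
\item The L-shaped method terminates at an exact optimum with mixed-integer variables in both stages. Neither bounded variables nor complete recourse are needed (Theorem~\ref{thm:finite}).
\item The linear relaxation singles out at most $2^{n_1}$ points in each class, one of which is best in the class. For an integer first stage, the method restricted to these points generates at most
\[
|\mtc{D}|\,(2M)^{n_1}
\]
cuts, for any number of scenarios and any variable ranges. Continuous first stage variables contribute an explicit extra factor. This is our main result (Theorem~\ref{thm:main}).
\item On some instances, every list of trial points chosen from the linear relaxation needs $|\mtc{D}|M^{n_1}$ points (Theorem~\ref{thm:lower}). With continuous first stage variables, the length of the list must depend on the number of scenarios, at the rate we obtain (Proposition~\ref{prop:lowercont}).
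\end{enumerate}

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:method} develops the method and its analysis, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:app} applies the results to production planning, and Section~\ref{sec:concl} concludes.

\section{Literature and contribution}\label{sec:lit}

The L-shaped method originates in \cite{VW}, and its version for binary first stages in \cite{LL}. The decision-dependent method of \cite{PH} has since been specialized and strengthened for carsharing prices \cite{DP} and for network flexibility design \cite{FGPW}.

For exogenous uncertainty, several decomposition methods go beyond binary first stages. They use Gomory cuts for pure integer programs \cite{ZK}, dual functions from branch-and-bound trees \cite{BR}, scaled cuts \cite{LR24}, ReLU Lagrangian cuts \cite{DX}, or a combination of affine, lattice and closing cuts \cite{QYK}. We know of no iteration bound for these methods that is independent of the variable ranges. The cuts of \cite{LR21} resemble ours in combining linear programming slopes with an integer correction, but they solve a convex approximation of the problem.

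The closest work is on \emph{periodic convexity}, which grew out of the group relaxations of \cite{Gom,Wol}. Cslovjecsek et al.\ \cite{CKLPP} show that the feasible right-hand sides of a pure integer program are described by a polyhedron on each residue class of a suitable modulus. Eisenbrand and Rothvoss \cite{ER} obtain convexity of the value function on residue classes, with a triply exponential modulus. Ligthart \cite{Lig} reduces the modulus to $2^{O((\sqrt m\Delta)^m)}$ for $m$ rows and entries bounded by $\Delta$, allows separable convex objectives, and also gives an application to structured mixed-integer programs. All three papers solve two-stage integer programs class by class, and we take this idea from them. In \cite{Lig} each class is searched by evaluating the integer recourse, and the bound on this search grows with the logarithm of the variable ranges. Our feasibility cuts have the form of inequalities in \cite{CKLPP}. From that paper we also take the observation that, on a class, an integer linear form either stays constant or moves by at least the modulus.

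Finite lists of candidate solutions have been used as well. Schultz, Stougie and van der Vlerk \cite{SSV} construct one for continuous first stages and integer recourse, of size depending on a level set of the relaxation. Our Lemma~\ref{lem:phi} adapts their idea; see \cite{BKLO} for related complexity results. For pure integer programs, the proximity theorem of \cite{CEPVW} yields a list whose size is independent of the number of scenarios. That size depends on the entries of the technology matrices and is doubly exponential in $n_1$.

Our contribution is not periodic convexity as such. It is that a subgradient on a class can be computed from the linear relaxation, for arbitrary fractional right-hand sides, and that the \emph{same} vector works for every choice of integer variables (Theorem~\ref{thm:key}). The search within a class therefore needs no evaluation of the integer recourse. Doignon's theorem, used as in the optimality certificates of \cite{BOW}, then leaves $2^{n_1}$ evaluations per class. For integer first stages the resulting bound has no range factor, unlike \cite{Lig}. Unlike \cite{CEPVW}, it is singly exponential in $n_1$ and independent of the technology matrices.

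\section{The L-shaped method with residue-specific cuts}\label{sec:method}

As in \cite{PH}, problem \eqref{eq:sp} is assumed feasible and bounded from below. We also assume the following.
\begin{itemize}
\item[\textbf{A1}] $\mtc{X}_d=\{x\in\R^{n_c}\times\Z^{n_1-n_c}\mid A_dx\le\alpha_d\}$, and the first $n_c$ columns of $A_d$ are linearly independent.
\item[\textbf{A2}] All data are rational, the matrices $A_d$, $T_{sd}$, $W_{sd}$ are integer, and each $W_{sd}$ has full row rank $m_2\geq1$.
\item[\textbf{A3}] Each dual polyhedron $\{\rho\mid W_{sd}^\top\rho\le q_{sd}\}$ is nonempty.
\end{itemize}
The rank condition in A1 holds, for instance, if the system includes sign constraints on the continuous variables. Rational matrices become integer after scaling rows, and all constants below refer to the scaled matrices. Assumption A3 loses no generality. If it fails for $(s,d)$, then $Q(x,\xi_{sd})=-\infty$ whenever that scenario is feasible. By boundedness $\mtc{X}_d$ then has no feasible point and can be deleted.

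Let $\mtc{K}_d=\{x\mid Q_d(x)<\infty\}$. Let $\mtc{P}_d$ be the polyhedron of all $x\in\R^{n_1}$ with $A_dx\le\alpha_d$ at which the linear relaxations of all scenarios of $d$ are feasible. Thus $\mtc{X}_d\cap\mtc{K}_d\subseteq\mtc{P}_d$.

For a basis $B$ of a recourse matrix $W$, let $\den(B)$ be the least positive integer such that $\den(B)W_B^{-1}$ is integer. It divides $\det W_B$. As $B$ ranges over the bases of all $W_{sd}$, $s\in\mtc{S}_d$, let $\delta_d$ be the least common multiple of the numbers $\den(B)$, and let $\kappa_d$ be an integer upper bound on them. The \emph{modulus} of distribution $d$ is any integer $M_d$ with
\begin{equation}\label{eq:M}
\delta_d\mid M_d,\qquad M_d\ge 6n_2^4\kappa_d^3 .
\end{equation}
The least choice satisfies $M_d<\delta_d+6n_2^4\kappa_d^3$. We write $M=\max_dM_d$.

Section~\ref{sec:classes} defines finite sets $\Phi_d$ of fractional parts, with $\Phi_d=\{0\}$ when $n_c=0$. A \emph{class} of distribution $d$ is a set
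\[
\mtc{C}=\mtc{X}_d\cap(\phi+r+M_d\Z^{n_1}),\qquad \phi\in\Phi_d,\quad r\in\{0,\dots,M_d-1\}^{n_1}.
\]
The method works on a search set $\mtc{Z}$, which is either the union of all classes or the finite list of Section~\ref{sec:list}. Its relaxed master problem is
\begin{equation}\label{eq:rmp}
\min\big\{c^\top x+\mu\;\big|\;x\in\mtc{Z},\ c^\top x+\mu\ge\underline f,\ (x,\mu)\text{ satisfies the cuts generated so far}\big\}.
\end{equation}
The number $\underline f$ is any rational lower bound on the optimal value. It only keeps \eqref{eq:rmp} bounded and enters none of our estimates. Algorithm~\ref{alg:ls} states the method; its cuts are derived below.

\begin{algorithm}[ht]
\caption{L-shaped method with residue-specific cuts}\label{alg:ls}
\begin{algorithmic}
\Loop
\State Find an optimal solution $(x^v,\mu^v)$ of \eqref{eq:rmp}
\State Let $d$ and $\mtc{C}$ be the distribution and the class of $x^v$
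\If{$x^v\notin\mtc{P}_d$} add a cut \eqref{eq:lpcut}
\ElsIf{$x^v\notin\mtc{K}_d$} add the cut \eqref{eq:fc}
\ElsIf{$\mu^v<Q_d(x^v)$} add the cut \eqref{eq:oc}
\Else{} \Return $x^v$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

We use Meyer's theorem \cite{Mey} throughout: a rational mixed-integer linear program that is feasible and bounded attains its optimum, and its linear relaxation is bounded. In particular \eqref{eq:rmp}, when feasible, has an optimal solution, since it splits into finitely many such programs.

\subsection{Circuits and normals}

Fix a recourse matrix $W=W_{sd}$ with columns $w_j$, and write $m,n,\kappa$ for $m_2,n_2,\kappa_d$. A \emph{circuit} is a nonzero integer vector in $\ker W$ with minimal support and coprime entries. A \emph{normal} is a nonzero vector in $\Z^m$ with coprime entries that is orthogonal to $m-1$ linearly independent columns. Up to sign there are at most $\binom{n}{m-1}$ normals.

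A vector $g$ \emph{conforms} to $u$ if $g_j\neq0$ implies $g_ju_j>0$. Every $u\in\ker W$ is a positive combination of at most $n-m$ circuits that conform to $u$ \cite{Roc}. The next lemma collects standard facts. Part (c) is the rounding argument of \cite{CGST}.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] Every circuit $g$ has $\|g\|_\infty\le\kappa$, and every normal $a$ has $\|W^\top a\|_\infty\le\kappa$.
\item[(b)] A cone defined by imposing one of $a^\top w_j\ge0$, $a^\top w_j\le0$, $a^\top w_j=0$ for each $j$ is generated by normals. In particular, the orthogonal complement of any set of columns is spanned by normals.
\item[(c)] Let $Wu=Wu'$. There is an integer vector $t\in\ker W$ conforming to $u'-u$ such that $u'-t$ lies componentwise between $u$ and $u'$, and $\|u'-t-u\|_\infty\le(n-1)\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $g_j\ne0$, and extend the rest of the support of $g$ to a basis $B$. Then $g_B/g_j=-W_B^{-1}w_j$, so $\den(B)g/g_j$ is integer. As $g$ has coprime entries, $g_j$ divides $\den(B)$. Next let $a^\top w_j\neq0$. Column $j$ and the $m-1$ columns that define $a$ form a basis $B$, and $a^\top/(a^\top w_j)$ is a row of $W_B^{-1}$. Hence $a^\top w_j$ divides $\den(B)$.

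(b) The cone is pointed because $W$ has rank $m$. Each of its extreme rays is orthogonal to $m-1$ independent columns. An orthogonal complement of columns is a union of such cones.

(c) Write $u'-u=\sum_i\lambda_ig^i$ with at most $n-1$ conforming circuits and $\lambda_i>0$. Take $t=\sum_i\lfloor\lambda_i\rfloor g^i$ and use (a).
\end{proof}

\subsection{Residue classes}\label{sec:classes}

Let $\mtc{H}_d$ consist of the following affine functions of $x$: the components of $\alpha_d-A_dx$, and the functions $a^\top(h_{sd}-T_{sd}x)$ for $s\in\mtc{S}_d$ and normals $a$ of $W_{sd}$, taken up to sign. Their linear parts are integer. Call $n_c$ of them \emph{independent} if their coefficients on the continuous variables form a nonsingular matrix. Let $\Gamma_d$ be the largest absolute determinant of such a matrix.

Define $\Phi_d$ as the set of points in $[0,1)^{n_c}\times\{0\}^{n_1-n_c}$ at which some $n_c$ independent members of $\mtc{H}_d$ take integer values. For a nonsingular integer matrix $G$, a condition $G\phi\in\beta+\Z^{n_c}$ has $|\det G|$ solutions modulo $\Z^{n_c}$. If $A_d$ has $m_d$ rows, it follows that
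\begin{equation}\label{eq:phi}
|\Phi_d|\le\Gamma_d\binom{m_d+|\mtc{S}_d|\binom{n_2}{m_2-1}}{n_c}.
\end{equation}
For $n_c=0$ we set $\Phi_d=\{0\}$.

\begin{lemma}\label{lem:phi}
Some class contains an optimal solution of \eqref{eq:sp}.
\end{lemma}
\begin{proof}
The extensive form over each $\mtc{X}_d$ is a rational mixed-integer program, so the optimum of \eqref{eq:sp} is attained, say in $\mtc{X}_d$. Fix the integer variables of both stages at optimal values. By A1 the remaining linear program has a pointed feasible region. Let $(x,(y_s)_s)$ be an optimal vertex.

Let $V_s$ be the span of the columns of $W_{sd}$ that belong to positive continuous components of $y_s$. For a normal $a$ orthogonal to $V_s$, the number $a^\top(h_{sd}-T_{sd}x)=a^\top W_{sd}y_s$ is an integer. Consider these members of $\mtc{H}_d$ together with the components of $\alpha_d-A_dx$ that vanish at $x$. Suppose no $n_c$ of them are independent. Then they are all constant along some direction $\Delta x\neq0$ supported on the continuous variables. By Lemma~\ref{lem:tools}(b), $T_{sd}\Delta x\in V_s$ for all $s$. Small steps $\pm\epsilon\Delta x$ can thus be compensated by the positive continuous components of the $y_s$, which is impossible at a vertex.

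Hence $n_c$ independent members of $\mtc{H}_d$ are integer at $x$, and therefore also at $x-\lfloor x\rfloor$. This means $x-\lfloor x\rfloor\in\Phi_d$.
\end{proof}

\subsection{Multipliers from the linear relaxation}\label{sec:mult}

In this subsection we fix a scenario and drop all its indices, including that of $M_d$. Let
\[
v(b)=\inf\{q^\top y\mid Wy=b,\ y\ge0,\ y_j\in\Z\ \ \forall j\in I\}.
\]
Fix $b\in\R^m$ for which the linear relaxation is feasible. Let $\hat y$ be its lexicographically smallest optimal solution, and put
\[
J=\{j\mid\hat y_j\ge n\kappa\},\qquad
F=\{\rho\mid W^\top\rho\le q,\ \ w_j^\top\rho=q_j\ \ \forall j\in J\}.
\]
The face $F$ is nonempty by complementary slackness. Let $U$ be the set of indices $j$ whose slack $q_j-w_j^\top\rho$ is unbounded on $F$. We make the following choices.
\begin{itemize}
\item For $j\notin U$, let $\rho^j$ be a vertex of $F$ that maximizes the slack of $j$.
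\item For $j\in U$, let $\rho^j$ be any vertex of $F$. Let $\sigma^j$ be a normal in the recession cone of $F$ with $w_j^\top\sigma^j<0$. One exists by Lemma~\ref{lem:tools}(b).
\end{itemize}
Now define
\begin{equation}\label{eq:mult}
\bar\rho=\frac1n\sum_{j=1}^n\rho^j,\qquad \bar q=q-W^\top\bar\rho,\qquad
\sigma=\sum_{j\in U}\sigma^j,\qquad \rho=\bar\rho+\|\bar q\|_\infty\,\sigma .
\end{equation}
Ties are broken by a fixed rule, so that $\rho$ and $\sigma$ depend only on $(W,q,J)$. They are found in polynomial time by linear programming, and $I$ plays no role. Note that $\rho\in F$, $W^\top\sigma\le0$, $\bar q\ge0$, and $\bar q_j=0$ for $j\in J$.

The first lemma says that the sign constraints on $J$ can be ignored, as in the group relaxations of \cite{Gom,Wol}.

\begin{lemma}\label{lem:relax}
Suppose $Wy'=b$, $y'_j\in\Z$ for $j\in I$, and $y'_j\ge0$ for $j\notin J$. Then some $y''$ feasible for $v(b)$ has $q^\top y''\le q^\top y'$ and $\|y''-\hat y\|_\infty\le n\kappa$.
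\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tools}(c) with $u=\hat y$ and $u'=y'$, and let $y''=y'-t$. This vector satisfies the equations, the integrality conditions and the distance bound. It is nonnegative on $J$ by the distance bound, and outside $J$ because it lies between $\hat y$ and $y'$. If $t_j<0$, then either $j\in J$ or $\hat y_j>y'_j\ge0$; in both cases $\hat y_j>0$. So $\hat y+\epsilon t$ is feasible for the relaxation when $\epsilon>0$ is small, and optimality of $\hat y$ gives $q^\top t\ge0$.
\end{proof}

The second lemma is the reason for averaging in \eqref{eq:mult}. It shows that a variable outside $J\cup U$ can be increased, at fixed right-hand side, for at most $n$ times its own reduced cost per unit.

\begin{lemma}\label{lem:cheap}
For each $j\notin J\cup U$ there is a circuit $g^j$ with $g^j_j>0$, $g^j_k\ge0$ for all $k\notin J$, and $\bar q^\top g^j\le n\bar q_j\,g^j_j$.
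\end{lemma}
\begin{proof}
All slacks are nonnegative on $F$, so the maximum slack of $j$ on $F$ is at most $n\bar q_j$. By duality this maximum equals
\[
q_j+\min\{q^\top u\mid Wu=-w_j,\ u_k\ge0\ \ \forall k\notin J\}.
\]
Add the $j$th unit vector to a minimizer. The result $u'\in\ker W$ is nonnegative outside $J$, has $u'_j\ge1$, and satisfies $\bar q^\top u'=q^\top u'\le n\bar q_j\le n\bar q_ju'_j$. Decompose $u'$ into conforming circuits. Each is nonnegative outside $J$ and so has nonnegative $\bar q$-cost. Hence one of those with positive $j$th entry satisfies the claimed inequality.
\end{proof}

\begin{theorem}\label{thm:key}
For every $I\subseteq\{1,\dots,n\}$ and every $z\in\Z^m$ the following hold.
\begin{enumerate}
\item[(i)] If the linear relaxation is feasible at $b+Mz$, then $\sigma^\top z\le0$.
\item[(ii)] If $\sigma^\top z=0$ and $v(b+Mz)<\infty$, then $v(b)\le v(b+Mz)-M\rho^\top z<\infty$.
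\item[(iii)] If $v(b)<\infty$, then $v(b+Mz)\ge v(b)+M\rho^\top z$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $y\ge0$ satisfy $Wy=b+Mz$. Fix $j\in U$ and put $\beta=-W^\top\sigma^j$. Then $\beta\in\{0,\dots,\kappa\}^n$, $\beta$ vanishes on $J$, and $\beta_j\ge1$. Since $\hat y_k<n\kappa$ outside $J$, we have $\beta^\top\hat y\le n^2\kappa^2<M$. Therefore
\begin{equation}\label{eq:jump}
M(\sigma^j)^\top z=\beta^\top\hat y-\beta^\top y<M .
\end{equation}
The integer $(\sigma^j)^\top z$ is thus nonpositive. Summing over $j\in U$ proves (i).

(ii) Let $y$ be feasible for $v(b+Mz)$. As $\sigma^\top z=0$, each $(\sigma^j)^\top z$ is zero, and \eqref{eq:jump} gives $y_j\le n^2\kappa^2$ for $j\in U$. Set
\[
\tau=2n^2\kappa^2,\qquad \eta=\frac1{2n},\qquad L=\{j\notin J\mid y_j\ge\tau\}.
\]
Then $L\cap U=\emptyset$. We shall subtract from $y$ an integer vector with image $Mz$ that exceeds $y$ only slightly outside $J$, and then repair the excess.

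\emph{Step 1: there is $p\in\R^n$ supported on $J\cup L$ with $Wp=Mz$ and $0\le p_j\le(1+\eta)y_j$ for $j\in L$.} By separation it suffices to show, for every $a$ orthogonal to the columns in $J$, that
\begin{equation}\label{eq:sep}
Ma^\top z\le(1+\eta)H(a),\qquad\text{where } H(a)=\sum_{j\in L}y_j\max\{a^\top w_j,0\}.
\end{equation}
Both sides are linear on each cone of Lemma~\ref{lem:tools}(b), so we may assume that $a$ is a normal. If $a^\top z\le0$ there is nothing to prove. Otherwise $a^\top z\ge1$. We have $0\le y_j-\hat y_j\le y_j$ for $j\in L$, and $|y_j-\hat y_j|\le\tau$ for $j\notin J\cup L$. Hence
\[
Ma^\top z=\sum_{j\notin J}(a^\top w_j)(y_j-\hat y_j)\le H(a)+n\kappa\tau .
\]
By \eqref{eq:M}, $n\kappa\tau=2n^3\kappa^3\le M/(3n)\le Ma^\top z/(2n+1)$. Thus $H(a)\ge\frac{2n}{2n+1}Ma^\top z$, which is \eqref{eq:sep}.

\emph{Step 2: rounding.} By Step 1 and Carath\'eodory's theorem, $Mz$ is a nonnegative combination of linearly independent vectors among $w_j$ ($j\in L$) and $\pm w_j$ ($j\in J$). Extend the columns involved to a basis $B$. Up to sign the coefficients are entries of $MW_B^{-1}z$, which is integer because $\den(B)$ divides $M$. This gives $p^0\in\Z^n$ with $Wp^0=Mz$ that is supported on $J\cup L$ and nonnegative on $L$. Apply Lemma~\ref{lem:tools}(c) with $u=p$ and $u'=p^0$. We obtain $p'\in\Z^n$, supported on $J\cup L$, with
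\[
Wp'=Mz,\qquad 0\le p'_j\le(1+\eta)y_j+(n-1)\kappa\quad\forall j\in L .
\]

\emph{Step 3: repair.} Let $L'=\{j\in L\mid p'_j>y_j\}$. With the circuits of Lemma~\ref{lem:cheap}, define
\[
y'=y-p'+\sum_{j\in L'}k_jg^j,\qquad k_j=\big\lceil (p'_j-y_j)/g^j_j\big\rceil .
\]
Then $Wy'=b$, the vector $y'-y$ is integer, and $y'$ is nonnegative outside $J$. For $j\in L'$ we have $k_jg^j_j\le p'_j-y_j+\kappa\le\eta y_j+n\kappa$. Since $y_j\ge\tau\ge2n^2\kappa$,
\[
k_j\,\bar q^\top g^j\le n\bar q_j(\eta y_j+n\kappa)=\bar q_j\big(y_j/2+n^2\kappa\big)\le\bar q_jy_j\le\bar q_jp'_j .
\]
Moreover $\bar q^\top p'=\sum_{j\in L}\bar q_jp'_j$, and all terms of this sum are nonnegative. It follows that $\bar q^\top y'\le\bar q^\top y$, that is, $q^\top y'\le q^\top y-M\bar\rho^\top z$. Lemma~\ref{lem:relax} gives $v(b)\le q^\top y'$, and $\bar\rho^\top z=\rho^\top z$ because $\sigma^\top z=0$. Taking the infimum over $y$ proves (ii).

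(iii) We may assume $v(b+Mz)<\infty$. By (i) and (ii), only the case $\sigma^\top z\le-1$ remains. Lemma~\ref{lem:relax} provides a solution $y''$ feasible for $v(b)$ with $y''_j\le2n\kappa$ outside $J$. Hence
\[
v(b)\le\bar\rho^\top b+\bar q^\top y''\le\bar\rho^\top b+2n^2\kappa\|\bar q\|_\infty\le\bar\rho^\top b+M\|\bar q\|_\infty .
\]
By weak duality,
\[
v(b+Mz)\ge\bar\rho^\top(b+Mz)\ge v(b)+M\bar\rho^\top z-M\|\bar q\|_\infty\ge v(b)+M\rho^\top z.\qedhere
\]
\end{proof}

\subsection{Residue-specific cuts}\label{sec:cuts}

For $x\in\mtc{P}_d$, apply Section~\ref{sec:mult} to each scenario with $b=h_{sd}-T_{sd}x$. This gives sets $J_s$ and multipliers $\rho_s,\sigma_s$. We call $(J_s)_{s\in\mtc{S}_d}$ the \emph{signature} of $x$. It determines the vectors
\[
\gamma(x)=-\sum_{s\in\mtc{S}_d}\pi_{sd}T_{sd}^\top\rho_s,\qquad
\nu(x)=\sum_{s\in\mtc{S}_d}T_{sd}^\top\sigma_s .
\]

\begin{proposition}\label{prop:agg}
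Let $x,x'\in\mtc{P}_d$ lie in the same class of distribution $d$.
\begin{enumerate}
\item[(a)] $\nu(x)^\top(x'-x)\in\{0,M_d,2M_d,\dots\}$.
\item[(b)] If $\nu(x)^\top(x'-x)=0$ and $x'\in\mtc{K}_d$, then $x\in\mtc{K}_d$.
\item[(c)] If $x\in\mtc{K}_d$, then $Q_d(x')\ge Q_d(x)+\gamma(x)^\top(x'-x)$.
\item[(d)] If $x$ and $x'$ have the same signature, then $\nu(x)^\top(x'-x)=0$. If in addition $x\in\mtc{K}_d$, then equality holds in (c).
\end{enumerate}
\end{proposition}
\begin{proof}
The vectors $z_s=-T_{sd}(x'-x)/M_d$ are integer, and $\nu(x)^\top(x'-x)=-M_d\sum_s\sigma_s^\top z_s$. Each $\sigma_s^\top z_s$ is a nonpositive integer by Theorem~\ref{thm:key}(i), which gives (a). If the sum vanishes, so does every term, and Theorem~\ref{thm:key}(ii) gives (b). Taking expectations in Theorem~\ref{thm:key}(iii) gives (c). For (d), note that $\nu(x')=\nu(x)$ and $\gamma(x')=\gamma(x)$, and apply (a)--(c) with $x$ and $x'$ exchanged.
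\end{proof}

\subsubsection{Feasibility cuts}

Let $x^v\in\mtc{X}_d\setminus\mtc{P}_d$. By Farkas' lemma and Lemma~\ref{lem:tools}(b), there are a scenario $s$ and a normal $a$ with $W_{sd}^\top a\le0$ such that $x^v$ violates the classical cut
\begin{equation}\label{eq:lpcut}
x\in\mtc{X}_d\implies a^\top(h_{sd}-T_{sd}x)\le0 .
\end{equation}
Every feasible solution satisfies \eqref{eq:lpcut}. The next cut deals with infeasibility that is caused by integrality.

\begin{theorem}\label{thm:fc}
Let $x^v\in\mtc{P}_d\setminus\mtc{K}_d$ lie in the class $\mtc{C}$ of distribution $d$. Every feasible solution of \eqref{eq:sp} satisfies
\begin{equation}\label{eq:fc}
x\in\mtc{C}\implies\nu(x^v)^\top(x-x^v)\ge M_d .
\end{equation}
Every point of $\mtc{C}\cap\mtc{P}_d$ with the signature of $x^v$ violates \eqref{eq:fc}.
\end{theorem}
\begin{proof}
At a feasible $x\in\mtc{C}$ the left-hand side is nonzero by Proposition~\ref{prop:agg}(b), so it is at least $M_d$ by (a). At a point with the signature of $x^v$ it is zero by (d).
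\end{proof}

\subsubsection{Optimality cuts}

\begin{theorem}\label{thm:oc}
Let $x^v\in\mtc{K}_d$ lie in the class $\mtc{C}$ of distribution $d$. For every feasible solution $x$ of \eqref{eq:sp}, the pair $(x,\mu)$ with $\mu=f(x)-c^\top x$ satisfies
\begin{equation}\label{eq:oc}
x\in\mtc{C}\implies\mu\ge Q_d(x^v)+\gamma(x^v)^\top(x-x^v).
\end{equation}
At every point $x\in\mtc{C}\cap\mtc{P}_d$ with the signature of $x^v$, the cut reads $\mu\ge Q_d(x)$.
\end{theorem}
\begin{proof}
These are parts (c) and (d) of Proposition~\ref{prop:agg}.
\end{proof}

\subsubsection{Finite convergence}

Put $N_d=2m_2\binom{n_2}{m_2}|\mtc{S}_d|$.

\begin{lemma}\label{lem:sign}
At most $(N_d+1)^{n_1}$ signatures occur on $\mtc{P}_d$. Distribution $d$ has at most $N_d$ cuts \eqref{eq:lpcut}.
\end{lemma}
\begin{proof}
Fix a scenario. For small $\epsilon>0$, the vector $\hat y$ is the unique optimum for the cost $q+(\epsilon,\epsilon^2,\dots,\epsilon^{n_2})$. One $\epsilon$ serves all right-hand sides, since optimality is decided by the signs of the costs of finitely many circuits. A basis that is optimal for this cost at one right-hand side stays optimal wherever it is primal feasible.

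The signature of $x$ is therefore determined by which components of the vectors $(W_{sd})_B^{-1}(h_{sd}-T_{sd}x)$ are at least $0$, and which are at least $n_2\kappa_d$, over all scenarios and bases. These are at most $N_d$ affine inequalities in $x$. They have at most $\sum_{i\le n_1}\binom{N_d}{i}\le(N_d+1)^{n_1}$ truth patterns, by the usual bound on the cells of a hyperplane arrangement. The second claim follows from $\binom{n_2}{m_2-1}\le m_2\binom{n_2}{m_2}$.
\end{proof}

\begin{theorem}\label{thm:finite}
Assume A1--A3, and let \eqref{eq:sp} be feasible and bounded. If $\mtc{Z}$ is the union of all classes, then Algorithm~\ref{alg:ls} returns an optimal solution after generating at most
\[
\sum_{d\in\mtc{D}}\Big(N_d+|\Phi_d|\,M_d^{n_1}(N_d+1)^{n_1}\Big)
\]
cuts.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:phi}, $\mtc{Z}$ contains an optimal solution $x^*$. By Theorems~\ref{thm:fc} and~\ref{thm:oc}, the pair $(x^*,f(x^*)-c^\top x^*)$ is always feasible in \eqref{eq:rmp}. If the algorithm returns $x^v$, then $f(x^v)\le c^\top x^v+\mu^v\le f(x^*)$, so $x^v$ is optimal.

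No cut \eqref{eq:lpcut} is generated twice. After a cut \eqref{eq:fc}, no point with the same class and signature is visited. After a cut \eqref{eq:oc}, a visit to such a point ends the algorithm. Each pair of a class and a signature thus produces at most one cut, and Lemma~\ref{lem:sign} completes the count.
\end{proof}

\subsection{A short list of trial points}\label{sec:list}

The bound of Theorem~\ref{thm:finite} is free of the variable ranges, but it grows with the number of scenarios even when $n_c=0$. To remove this growth we use the fact that $\gamma$ and $\nu$ are available without solving any integer recourse problem. We also need Doignon's theorem \cite{Doi}: if finitely many convex sets in $\R^k$ have no common point in $\Z^k$, then some $2^k$ or fewer of them have none.

\begin{theorem}\label{thm:list}
Each class $\mtc{C}$ of distribution $d$ has a subset $\mtc{R}_{\mtc{C}}\subseteq\mtc{C}\cap\mtc{P}_d$ of at most $2^{n_1}$ points with the following properties.
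\begin{enumerate}
\item[(a)] If $\mtc{C}$ contains a feasible point, then $\mtc{R}_{\mtc{C}}$ contains a minimizer of $f$ on $\mtc{C}$.
\item[(b)] The same set works for every choice of the sets $I_{sd}$ for which \eqref{eq:sp} is bounded from below.
\item[(c)] For fixed $n_1$, and given $\kappa_d$ and $M_d$, the set can be computed in time polynomial in $\log M_d$ and the encoding length of the data. The dimensions $m_2,n_2$ need not be fixed.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\mtc{C}=\mtc{X}_d\cap\Lambda$ with $\Lambda=\phi+r+M_d\Z^{n_1}$. After the substitution $x=\phi+r+M_dk$, minimizing $f$ on $\mtc{C}$ is a mixed-integer program with an integer constraint matrix. If it is feasible, its relaxation has an optimal solution of polynomial encoding length. Some mixed-integer optimum lies within $\ell_\infty$-distance $N\Delta$ of that solution, where $N$ is the number of variables and $\Delta$ is the largest absolute subdeterminant (\cite{CGST}; see \cite{PWW} for the mixed-integer statement). Hence we can compute an integer $R$ of polynomial encoding length, independent of the sets $I_{sd}$, such that $\mtc{B}=[-R,R]^{n_1}$ contains a minimizer of $f$ on $\mtc{C}$ whenever $\mtc{C}$ has a feasible point.

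To each $x\in\Lambda\cap\mtc{B}$ we assign a convex set $H_x$ that does not contain $x$. If $x\notin\mtc{P}_d$, let $H_x\supseteq\mtc{P}_d$ be the halfspace of a violated row of $A_d$ or of a violated inequality from \eqref{eq:lpcut}. If $x\in\mtc{P}_d$, then $x\in\mtc{C}$, and we set
\[
\lambda_x=2R\|c+\gamma(x)\|_1+1,\qquad
H_x=\big\{x'\;\big|\;\big(c+\gamma(x)-\lambda_x\nu(x)\big)^\top(x'-x)<0\big\}.
\]
We claim that
\begin{equation}\label{eq:dom}
x'\in\mtc{C}\cap\mtc{K}_d\cap\mtc{B}\ \text{ and }\ x'\notin H_x
\quad\implies\quad x\in\mtc{P}_d\ \text{ and }\ f(x)\le f(x').
\end{equation}
Since $x'\in\mtc{P}_d$, the set $H_x$ must be of the second kind. Thus $x\in\mtc{P}_d$ and
\[
\lambda_x\,\nu(x)^\top(x'-x)\le(c+\gamma(x))^\top(x'-x)<\lambda_x .
\]
Proposition~\ref{prop:agg}(a) now forces $\nu(x)^\top(x'-x)=0$, and so $(c+\gamma(x))^\top(x'-x)\ge0$. By parts (b) and (c) of the same proposition, $x\in\mtc{K}_d$ and $f(x')\ge f(x)$. This proves \eqref{eq:dom}.

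The finitely many convex sets $\mtc{B}$ and $H_x$ have no common point in $\Lambda$. By Doignon's theorem, at most $2^{n_1}$ of the sets $H_x$ already have no common point in $\Lambda\cap\mtc{B}$. Let $\mtc{R}_{\mtc{C}}$ consist of the corresponding points $x$ that lie in $\mtc{P}_d$. A feasible minimizer in $\mtc{B}$ lies outside one of the selected sets, so \eqref{eq:dom} gives (a). The construction never uses the sets $I_{sd}$, which gives (b).

For (c) we generate polynomially many of the sets $H_x$ by a centroid scheme in the manner of \cite{OWW}. Identify $\Lambda$ with $\Z^{n_1}$. Each $H_x$ is computable in polynomial time, with a uniform polynomial bound on its encoding length. We scale each strict inequality to integer coefficients and tighten it by one. This makes it non-strict and changes none of its lattice points.

Starting with $K=\mtc{B}$, we process a rational polytope $K$ as follows. If $K$ is empty, we stop. If $K$ is not full-dimensional, we pass to the lattice points of its affine hull, stopping if there are none. In dimension zero we generate $H_x$ for the single point. In dimension $k\ge1$, let $z$ be the centroid of $K$, and use Lenstra's algorithm \cite{Len} to look for a lattice point in $K'=(K+z)/2$.
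\begin{itemize}
\item If a point $x$ is found, replace $K$ by $K\cap H_x$ and repeat. The body $x+(K-z)/2$ lies in $K$ and has centroid $x$. By Gr\"unbaum's inequality \cite{Gru}, a closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. So this step removes at least a fraction $2^{-k}/e$ of the volume of $K$. The vertices of $K$ have polynomial encoding length, so the logarithm of a nonzero volume is polynomially bounded in absolute value. The step therefore occurs only polynomially often before the dimension drops.
\item If $K'$ has no lattice point, the flatness theorem \cite{Len} gives, in polynomial time, an integer direction in which the width of $K'$, and hence of $K$, is bounded by a function of $k$. We recurse on the boundedly many lattice hyperplanes in this direction that meet $K$.
\end{itemize}
The recursion has depth at most $n_1$, so it takes polynomial time. The generated sets have no common point in $\Lambda\cap\mtc{B}$. Delete them one at a time as long as this property persists, testing it by Lenstra's algorithm. By Doignon's theorem at most $2^{n_1}$ sets remain, and the proof of (a) and (b) applies to them.
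\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume A1--A3, and let \eqref{eq:sp} be feasible and bounded. With $\mtc{Z}=\bigcup_{\mtc{C}}\mtc{R}_{\mtc{C}}$, Algorithm~\ref{alg:ls} returns an optimal solution. Both the number of cuts and the number of first stage points at which a mixed-integer recourse problem is solved are at most
\[
\sum_{d\in\mtc{D}}|\Phi_d|\,(2M_d)^{n_1}.
\]
If all first stage variables are integer, this is at most $|\mtc{D}|(2M)^{n_1}$, which depends on none of $|\mtc{S}_d|$, $A_d$, $\alpha_d$, $c$, $\pi_{sd}$, $q_{sd}$, $h_{sd}$, $T_{sd}$, $I_{sd}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:phi} and Theorem~\ref{thm:list}(a), $\mtc{Z}$ contains an optimal solution. Correctness follows as in Theorem~\ref{thm:finite}. A point at which a cut is generated is either cut off or, if visited again, returned. So at most $|\mtc{Z}|$ cuts are generated. The construction of $\mtc{Z}$ solves no mixed-integer recourse problem, and the algorithm solves them only at points of $\mtc{Z}$. Finally, distribution $d$ has at most $|\Phi_d|M_d^{n_1}$ classes, and each contributes at most $2^{n_1}$ points.
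\end{proof}

Theorem~\ref{thm:main} counts cuts and evaluations of $Q_d$. The cost of one evaluation, and the linear programming work needed to build the list, still grow with the number of scenarios.

\subsection{Master problem formulations}

The condition $x\in\mtc{C}$ requires no large constants. Let $\rho_s,\sigma_s$ be the multipliers at $x^v$, and put
\[
\ell(x)=\sum_{s\in\mtc{S}_d}\pi_{sd}\,\rho_s^\top(h_{sd}-T_{sd}x),\qquad
\ell'(x)=\sum_{s\in\mtc{S}_d}\sigma_s^\top(h_{sd}-T_{sd}x).
\]
Weak duality gives $\ell\le Q_d$ everywhere and $\ell'\le0$ on $\mtc{P}_d$. On $\mtc{X}_d$, the cuts \eqref{eq:oc} and \eqref{eq:fc} can therefore be strengthened to
\[
\mu\ge\ell(x)+\big(Q_d(x^v)-\ell(x^v)\big)\Ind_{\mtc{C}}(x),\qquad
\ell'(x)+\big(M_d-\ell'(x^v)\big)\Ind_{\mtc{C}}(x)\le0 .
\]
Each is an ordinary Benders cut with an extra term on one class.

Write $x=\phi+r+M_dk$ with $k$ integer, and encode $\phi$ and $r$ by binary variables. Both coefficients of $\Ind_{\mtc{C}}$ are nonnegative. We may thus replace $\Ind_{\mtc{C}}(x)$ by one minus the Hamming distance to the code of $\mtc{C}$, which is linear in these variables. This is the device of \cite{LL}, applied to the residue of $x$. The remaining condition $x\in\mtc{X}_d$ can be modeled as in \cite{PH} when $\mtc{X}$ is bounded, and in general by solving one master problem per distribution.

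\section{Lower bounds}\label{sec:lower}

Call instances \emph{twins} if they differ only in the sets $I_{sd}$. Twins have identical linear relaxations. By Theorem~\ref{thm:list}(b), the list of Theorem~\ref{thm:main} contains an optimal solution of every feasible and bounded twin. We show that a list with this property cannot be much shorter.

\begin{theorem}\label{thm:lower}
Let $n_1,D\ge1$, and let $\Pi$ be a finite nonempty set of primes with product $\delta$. There are $D\delta^{n_1}$ twins with $n_c=0$, $|\mtc{D}|=D$, $m_2=1$, $n_2=3$, $\delta_d=\delta$, $\kappa_d=\max\Pi$ and complete recourse, whose optimal solutions are unique and pairwise distinct. Moreover:
\begin{enumerate}
\item[(a)] If $\Pi$ consists of all primes up to a prime $p\ge19$, then $M=\delta$ satisfies \eqref{eq:M}. A list that contains an optimal solution of each twin then has at least $|\mtc{D}|M^{n_1}$ points.
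\item[(b)] If $\Pi=\{p\}$, consider a deterministic exact method that knows all data except the sets $I_{sd}$ and adaptively evaluates $Q_d(x)$ at points $x\in\mtc{X}_d$. In the worst case it needs at least $|\mtc{D}|p^{n_1}-1$ evaluations.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c=0$ and $\mtc{X}_d=\{0,\dots,\delta-1\}^{n_1}+(d\delta,0,\dots,0)$ for $d=1,\dots,D$. The scenarios are the triples $(p,t,u)$ with $p\in\Pi$, $t\in\{0,\dots,p-1\}^{n_1}$ and $u\in\{0,\dots,p-1\}$. Such a scenario has probability $1/(|\Pi|p^{n_1+1})$ and recourse problem
\[
\min\{y_3\mid py_1-py_2+y_3=u-t^\top x,\ y\ge0\}.
\]
It is \emph{active} if $y_1$ and $y_2$ must be integer, and its value is then $(u-t^\top x)\bmod p$. Otherwise all variables are continuous and its value is $0$.

We define one twin for each target $x^*\in\mtc{X}$. Let $x^*\in\mtc{X}_{d^*}$. Under distribution $d^*$, a scenario is active exactly when $u\equiv t^\top x^*\pmod p$. If $x\not\equiv x^*\pmod p$, then $t^\top(x^*-x)$ takes all residues modulo $p$ equally often as $t$ varies. Hence
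\[
Q_{d^*}(x)=\sum_{p\in\Pi:\ x\not\equiv x^*\ (\mathrm{mod}\ p)}\frac{p-1}{2p|\Pi|}.
\]
Under $d\neq d^*$, a scenario is active exactly when $t_1=0$. Summing first over $u$ gives $Q_d(x)=\sum_{p\in\Pi}(p-1)/(2p|\Pi|)$ on $\mtc{X}_d$. By the Chinese remainder theorem, $x^*$ is the only point of $\mtc{X}$ with $f(x)=0$, and $f$ is positive elsewhere.

For (a) we need $\delta\ge486p^3$. For $p=19$ this reads $9{,}699{,}690\ge3{,}333{,}474$. Passing to the next prime multiplies the left side by more than $8$ and, by Bertrand's postulate, the right side by at most $8$.

In case (b), $f$ equals $(p-1)/(2p)$ at every point other than $x^*$. If this value is returned to each of at most $|\mtc{X}|-2$ queries, at least two targets remain possible.
\end{proof}

In case (a), Theorem~\ref{thm:main} is sharp up to the factor $2^{n_1}$. In case (b) it gives $|\mtc{D}|(972p^3)^{n_1}$. For these recourse matrices, the worst-case number of evaluations is therefore $|\mtc{D}|\,p^{\Theta(n_1)}$ even for adaptive methods.

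Next we show that the dependence of \eqref{eq:phi} on the number of scenarios cannot be avoided.

\begin{proposition}\label{prop:lowercont}
Let $N\ge2$ and $S=n_1N$. There are $D(S/n_1)^{n_1}$ twins with $n_c=n_1$, $|\mtc{D}|=D$, $|\mtc{S}_d|=S$, $m_2=1$, $n_2=3$ and $\delta_d=\kappa_d=\Gamma_d=1$, whose optimal solutions are unique and pairwise distinct. On these instances the bound of Theorem~\ref{thm:main} is at most $D(CS/n_1)^{n_1}$ for an absolute constant $C$.
\end{proposition}
\begin{proof}
Let $c=0$ and $\mtc{X}_d=[0,1-1/N]^{n_1}+(d,0,\dots,0)$. The equally likely scenarios are the pairs $(i,u)$ with $1\le i\le n_1$ and $u\in\{0,\dots,N-1\}$. Their recourse problems are
\[
\min\{y_3\mid y_1-y_2+y_3=x_i-u/N,\ y\geq0\}.
\]
The value is the fractional part of $x_i-u/N$ if the scenario is active, and $0$ otherwise. For a target $x^*\in\mtc{X}_{d^*}\cap N^{-1}\Z^{n_1}$, activate under $d^*$ the scenarios with $x_i^*-u/N\in\Z$. Under the other distributions, activate all scenarios. Then $f\ge0$, with equality only at $x^*$. For the last claim take $M_d=486$, and note that \eqref{eq:phi} gives $|\Phi_d|\le\binom{S+2n_1}{n_1}\le(2eS/n_1)^{n_1}$.
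\end{proof}

A small example shows why the cuts refer to residues. Let $c=0$ and $\mtc{X}=\{0,\dots,R\}$, with two equally likely scenarios $s=0,1$ and recourse
\[
\min\{y_2\mid 2y_1+y_2=x+s,\ y\in\Z^2_+\}=(x+s)\bmod2 .
\]
Suppose each scenario is bounded from below by cuts that are piecewise affine on intervals. To prove the optimal value $1/2$, at every $x$ the scenario of value $1$ must be bounded exactly. One affine piece cannot do this at two points, because that scenario has value $0$ at a point between them. So at least $R+1$ pieces are needed. Theorem~\ref{thm:main} applies with $M=768$ and gives at most $1536$ cuts for every $R$.

\section{Application to production planning}\label{sec:app}

The third production planning variant of \cite{PH} has per-vehicle transportation costs, and production is chosen from a few batch sizes by binary variables. Our results allow an arbitrary integer quantity $x_i$ at each facility $i\in\mtc{F}$. Each $\mtc{X}_d$ is then the set of integer points of a box of production levels.

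Let $\mtc{Q}$ be the set of customer locations and $V$ the integer vehicle capacity. With yields $Y_{isd}$ and demands $D_{ksd}$, the second stage constraints are
\[
\sum_{k\in\mtc{Q}}w_{ik}+o_i=Y_{isd}x_i,\qquad
\sum_{i\in\mtc{F}}w_{ik}+u_k=D_{ksd},\qquad
w_{ik}-Vv_{ik}+t_{ik}=0 .
\]
The shipments $w$, leftovers $o$ and slacks $u,t$ are continuous, and the vehicle counts $v$ are integer. All are nonnegative, and $n_2=3|\mtc{F}||\mtc{Q}|+|\mtc{F}|+|\mtc{Q}|$.

Divide the $v$-columns by $V$. The result is a bipartite incidence matrix extended by unit rows and signed unit columns, so it is totally unimodular. Hence $VW_B^{-1}$ is integer for every basis $B$. Now multiply all rows by a common denominator $\theta$ of the yields, so that A2 holds. Every $\den(B)$ then divides $\theta V$, and $M=6n_2^4(\theta V)^3$ satisfies \eqref{eq:M}. By Theorem~\ref{thm:main}, at most
\[
|\mtc{D}|\,\big(12\,n_2^4\,\theta^3V^3\big)^{|\mtc{F}|}
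\]
cuts are generated. For a fixed number of facilities, this is polynomial in the number of customer locations. It depends neither on the number of scenarios nor on the production volumes, demands and prices.

\section{Conclusions and future work}\label{sec:concl}

We extended the finite convergence theorem of \cite{PH} to rational problems with mixed-integer variables in both stages. The cuts remain linear, and their slopes come from the linear relaxation. For integer first stages, the number of cuts per distribution can be bounded in terms of the first stage dimension and the recourse matrices alone.

Three questions remain. First, a factor $2^{n_1}$ separates Theorem~\ref{thm:main} from Theorem~\ref{thm:lower}(a). Second, the adaptive lower bound covers only prime $\delta_d$, and an adaptive method might need far fewer than $\delta_d^{n_1}$ evaluations per distribution when $\delta_d$ is a product of many small primes. Third, our results are theoretical, and the modulus \eqref{eq:M} can be very large. A practical implementation would need smaller moduli for particular recourse structures, or a rule that refines the classes only when necessary.

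\end{document}
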